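# Stabilizing Policies Can Imitate Any Policy: The Price of Stability in Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much performance is lost when a discounted Markov Decision Process (MDP), with deterministic dynamics and a random initial state, is restricted to continuous, stationary, globally stabilizing policies. We prove that such policies can reproduce the finite-horizon behavior of *any* policy, to any accuracy and with probability arbitrarily close to one. This holds for Lipschitz-stabilizable nonlinear systems with at least two effective inputs, under a nondegeneracy condition, and for all controllable linear systems of dimension at least two. It fails in dimension one. For bounded costs, the stability constraint then leaves the optimal value unchanged, and a best stabilizing policy exists only if it is optimal without the constraint. For the linear quadratic regulator we obtain the same conclusion, with the sharp exponent relating excess cost to overshoot. Finally, we give conditions under which every convex stabilizing Model Predictive Control (MPC) scheme stays bounded away from this value.

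## 1 Introduction

Discounted MDPs are the standard setting of dynamic programming and reinforcement learning. Their optimal policies need not be stabilizing. Conditions for stability are known, but they typically require a discount factor close to one [6,9].

Zanon, Gros and Palladino [13] proposed to minimize the discounted cost over stabilizing policies only, using MPC to parametrize them; see [7] for later developments. When the unconstrained optimum is unstable, their aim is to find the best stabilizing policy. In their scalar example, stabilizing gains lose a definite amount of performance, and the limit of a minimizing sequence is marginally stable. More recently, de Brusse et al. [5] designed near-optimal stabilizing gains for the discounted Linear Quadratic Regulator (LQR). They list the size of the loss and, following a suggestion of Mirkin, more general controllers as future work. For finite MDPs with a reachability constraint, Savas et al. [11] showed that an optimal policy may not exist, although near-optimal randomized stationary policies do. Universal approximators with guaranteed *local* stability are given in [8].

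We are not aware of any result which determines whether the loss is caused by stability itself or by the parametrization. A controller with a clock can avoid the loss by acting optimally for a long time and stabilizing afterwards. The question is whether a *continuous stationary* policy can do so while stabilizing *every* initial state. One cannot simply smooth a discontinuous construction, since the interpolated actions may create periodic orbits.

We will show that the answer depends on the dimension. The scalar loss observed in [13] is unavoidable for all continuous policies. In higher dimensions, under the conditions stated below, the stabilizing policies are dense among all policies and the loss disappears.

Two earlier ideas are related to our proofs. Approximating measurable maps by homeomorphisms or diffeomorphisms is classical in dimension at least two [1,2], although those results involve neither stability nor underactuation. Storing information in the state is the signaling idea of [12]. The new ingredients are two mechanisms which prevent the interpolated actions from creating recurrent trajectories.

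The remainder is organized as follows. Section 2 fixes the setting. Section 3 proves the imitation theorems and applies them to the discounted cost. Section 4 treats convex MPC. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

We consider the system

$$s_{k+1}=f(s_k,a_k),\qquad s_0\sim\mu. \tag{1}$$

The state space $X\subseteq\mathbb R^n$ is open and contains the origin. Constraints are described by an open set $\mathcal Z\subseteq X\times\mathbb R^m$, and $f:\mathcal Z\to X$ is $C^1$. The admissible actions at $s$ form the set $\mathcal A(s)=\{a:(s,a)\in\mathcal Z\}$.

A *policy* is a Borel map $\pi$ with $\pi(s)\in\mathcal A(s)$, and its closed loop is $f_\pi(s)=f(s,\pi(s))$. A *plan* is a sequence $\sigma=(\sigma_0,\sigma_1,\dots)$ of policies, applied in turn. It generates states $s_k^\sigma$ and actions $a_k^\sigma$. We identify a policy with the corresponding constant plan.

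Let $\Pi_{\rm s}$ be the set of continuous policies for which the origin is a Lyapunov stable equilibrium attracting all of $X$. By continuity and stability, the attraction is uniform on compact sets.

**Assumption 1.** The distribution $\mu$ has a density, and $\Pi_{\rm s}$ contains a locally Lipschitz policy $\kappa$.

We will only need policies from the smaller class

$$\Pi_\kappa=\{\pi\in\Pi_{\rm s}:\ \pi-\kappa\text{ is }C^\infty\text{ with compact support in }X\setminus\{0\}\}.$$

They are as smooth as $\kappa$ and coincide with it near the origin.

For a stage cost $L$ and a discount factor $\gamma\in(0,1)$, define

$$J(\sigma)=\mathbb E\sum_{k=0}^\infty\gamma^kL(s_k^\sigma,a_k^\sigma),\qquad J_\star=\inf_\sigma J(\sigma).$$

The stability-constrained MDP minimizes $J$ over $\Pi_{\rm s}$. We call $\inf_{\Pi_{\rm s}}J-J_\star$ the *price of stability*.

Two plans started from the same $s_0$ are compared using

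$$d_N(\sigma,\tau)=\mathbb E\min\Big\{1,\ \max_{k<N}\big(|s_k^\sigma-s_k^\tau|+|a_k^\sigma-a_k^\tau|\big)\Big\}.$$

This pseudometric describes convergence in probability of the first $N$ steps.

We first record a standard robustness property.

**Lemma 1.** *Let $\pi\in\Pi_{\rm s}$ and let $C\subset X\setminus\{0\}$ be compact. Suppose that continuous maps $\pi_j$ equal $\pi$ outside $C$ and converge uniformly to $\pi$. Then $\pi_j\in\Pi_{\rm s}$ for large $j$. Moreover, $f_{\pi_j}^k\to f_\pi^k$ uniformly on compact sets, for every $k$.*

*Proof.* Admissibility for large $j$ follows because $\mathcal Z$ is open. Convergence of the iterates follows by induction on $k$.

By stability, there is an open neighborhood $\Omega$ of the origin from which the trajectories of $\pi$ never meet $C$. These are also trajectories of $\pi_j$, so the origin remains stable. Choose $T$ with $f_\pi^T(C)\subset\Omega$. For large $j$, also $f_{\pi_j}^T(C)\subset\Omega$. A trajectory of $\pi_j$ therefore either avoids $C$ or enters $\Omega$. In both cases it eventually follows $\pi$ and converges. ∎

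In particular, suppose that $\pi\in\Pi_{\rm s}$ and that $\pi-\kappa$ has compact support in $X\setminus\{0\}$. Mollifying $\pi-\kappa$ gives policies in $\Pi_\kappa$ which converge to $\pi$ in every $d_N$. It therefore suffices to construct continuous policies.

## 3 Imitation by Stabilizing Policies

In this section, we prove that $\Pi_\kappa$ is dense among all plans. Several inputs and a single input require different constructions.

### 3.1 Systems with Several Inputs

We call a state $s$ *regular* if $\mathcal A(s)$ is connected and, for all $a\in\mathcal A(s)$,

$$\operatorname{rank}\partial_af(s,a)\ge2,\qquad \operatorname{rank}\,[\,\partial_sf(s,a)\ \ \partial_af(s,a)\,]=n. \tag{2}$$

**Assumption 2.** Lebesgue-almost every state is regular.

The second condition in (2) holds for every sampled smooth differential equation, since $\partial_sf$ is then invertible. Controllability is not required.

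The first step is to move continuously between two actions while keeping all successor states in a null set.

**Lemma 2.** *Let $\bar s$ be regular and let $a,a'\in\mathcal A(\bar s)$. There are an open neighborhood $O$ of $\bar s$ and a continuous map $h:O\times[0,1]\to\mathbb R^m$, with $h(s,t)\in\mathcal A(s)$, such that:*

1. *$h(\bar s,0)=a$, $h(\bar s,1)=a'$, and $h(\cdot,0)$ is $C^1$;*
2. *all points $f(s,h(s,t))$ lie in a finite union of affine hyperplanes.*

*Proof.* Let $b\in\mathcal A(\bar s)$ and $c\in\mathbb R^n$ satisfy $c^\top\partial_af(\bar s,b)\ne0$. A *section of type $(b,c)$* is an admissible $C^1$ map $u$, defined near $\bar s$, such that $u(\bar s)=b$ and $c^\top f(s,u(s))$ is constant. Call two sections *linked* if, near $\bar s$, they are joined by an admissible homotopy with property 2. This is an equivalence relation. We make two observations.

(i) Sections of the same type $(b,c)$ are linked. Indeed, by the inverse function theorem there is a linear function $w$ of the action such that $(s,c^\top f,w)$ is a chart from a neighborhood of $(\bar s,b)$ in $\mathcal Z$ onto an open box. Near $\bar s$, both sections lie in this chart and have the same constant coordinate $c^\top f$. We interpolate their coordinates $w$ linearly.

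(ii) Suppose that $c_1^\top\partial_af$ and $c_2^\top\partial_af$ are linearly independent at $(\bar s,b)$. There is then a chart $(s,c_1^\top f,c_2^\top f,w)$ onto an open box. For every $b'$ near $b$, keeping all coordinates except $s$ at their values at $(\bar s,b')$ defines a section $u_{b'}$. It has both types $(b',c_1)$ and $(b',c_2)$. Moreover, $u_b$ and $u_{b'}$ are linked: first move $c_2^\top f$ and $w$ with $c_1^\top f$ fixed, then move $c_1^\top f$ with $c_2^\top f$ fixed.

Now take sections of types $(b,c)$ and $(b,c')$. Since the rank of $\partial_af$ is at least two, there is $c''$ such that $c''^\top\partial_af$ is a multiple of neither $c^\top\partial_af$ nor $c'^\top\partial_af$ at $(\bar s,b)$. Applying (ii) to the pairs $(c,c'')$ and $(c',c'')$, and then (i), shows that the two sections are linked.

Each $b$ thus determines exactly one equivalence class. By (ii), this class is locally constant in $b$. It is constant because $\mathcal A(\bar s)$ is connected. ∎

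We use this lemma to insert one arbitrary action before a stabilizing policy.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold. Let $\sigma_0$ be any policy and $\tau=(\sigma_0,\kappa,\kappa,\dots)$. Then $\inf_{\pi\in\Pi_\kappa}d_N(\pi,\tau)=0$ for every $N$.*

*Proof.* Fix $\epsilon\in(0,1)$. By Lusin's theorem, there is a compact set $E\subset X\setminus\{0\}$ of regular states such that $\mu(E)>1-\epsilon$ and $\sigma_0|_E$ is continuous. Let $C$ be a compact neighborhood of $E$ in $X\setminus\{0\}$.

By Lemma 1 and compactness, there is $\eta>0$ with the following property. Any continuous $\hat\kappa$ which equals $\kappa$ outside $C$ and satisfies $|\hat\kappa-\kappa|\le\eta$ belongs to $\Pi_{\rm s}$. Furthermore, from $s_0\in E$, applying an action within $\eta$ of $\sigma_0(s_0)$ and then following $\hat\kappa$ reproduces the first $N$ steps of $\tau$ to accuracy $\epsilon$.

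At each $\bar s\in E$, apply Lemma 2 with $a=\kappa(\bar s)$ and $a'=\sigma_0(\bar s)$. Shrink $O$ so that $O\subset C$ and

$$|h(\cdot,0)-\kappa|<\eta\ \text{ on }O,\qquad |h(\cdot,1)-\sigma_0|<\eta\ \text{ on }O\cap E.$$

Take a finite subcover $(O_i,h_i)$. By inner regularity, there are disjoint compact sets $E_i\subset E\cap O_i$ of total mass greater than $1-\epsilon$. Choose smooth functions $\psi_i:X\to[0,1]$, with pairwise disjoint compact supports in $O_i$, such that $\psi_i=1$ on an open neighborhood $U_i$ of $E_i$. The policy

$$\hat\kappa=\kappa+\sum_i\psi_i\,\big(h_i(\cdot,0)-\kappa\big)$$

is locally Lipschitz and belongs to $\Pi_{\rm s}$. Define

$$Y=\bigcup_i\{f(s,h_i(s,t)):s\in\operatorname{supp}\psi_i,\ t\in[0,1]\},\qquad D=\{0\}\cup\bigcup_{k\ge0}f_{\hat\kappa}^k(Y).$$

The set $Y$ is compact, and it is Lebesgue null by Lemma 2. Locally Lipschitz maps preserve null sets, so $D$ is null. It is compact because attraction is uniform on $Y$. Also, $f_{\hat\kappa}(D)\subseteq D$.

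Since $\mu(D)=0$, there are compact sets $E_i'\subset E_i\setminus D$ whose total mass still exceeds $1-\epsilon$. Choose continuous $\chi_i:X\to[0,1]$, compactly supported in $U_i\setminus D$ and equal to one on $E_i'$. Set

$$\pi(s)=\begin{cases}h_i(s,\chi_i(s)),&s\in U_i,\\ \hat\kappa(s),&s\notin\bigcup_iU_i.\end{cases}$$

Because $h_i(\cdot,0)=\hat\kappa$ on $U_i$, this policy is continuous and equals $\hat\kappa$ outside the compact set $S=\bigcup_i\operatorname{supp}\chi_i$.

We have $f_\pi(S)\subseteq D$ and $D\cap S=\emptyset$. Hence every trajectory visits $S$ at most once, follows $\hat\kappa$ at all other times, and converges. The origin is stable because $0\notin S$. Thus $\pi\in\Pi_{\rm s}$.

From $s_0\in E_i'$, the policy applies $h_i(s_0,1)$ and then follows $\hat\kappa$. Therefore $d_N(\pi,\tau)\le2\epsilon$, and mollification concludes the proof. ∎

We can now state our first main result.

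**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Then, for every plan $\sigma$ and every $N$,*

$$\inf_{\pi\in\Pi_\kappa}d_N(\pi,\sigma)=0. \tag{3}$$

*Proof.* Suppose first that $s_0^\sigma,\dots,s_{N-1}^\sigma$ all have densities. We use induction on $N$, for all initial distributions simultaneously. The case $N=1$ follows from Lemma 3. For $N>1$, apply the induction hypothesis to the law of $s_1^\sigma$ and the plan $(\sigma_1,\sigma_2,\dots)$. This gives $\kappa'\in\Pi_\kappa$ such that $(\sigma_0,\kappa',\kappa',\dots)$ is arbitrarily close to $\sigma$ in $d_N$. Now apply Lemma 3 with $\kappa'$ in place of $\kappa$, noting that $\Pi_{\kappa'}=\Pi_\kappa$.

We reduce a general plan to this case. Fix $\epsilon\in(0,1)$. Apply Lusin's theorem to $\sigma_k$ and the law of $s_k^\sigma$, and then Tietze's extension theorem. We obtain continuous maps $\tilde\sigma_k:X\to\mathbb R^m$ and a compact set $E$, with $\mu(E)>1-\epsilon$, from which $\tilde\sigma$ and $\sigma$ generate the same first $N$ steps. These steps form a compact subset of $\mathcal Z$. Hence, for some $\eta>0$, any actions with $|a_k-\tilde\sigma_k(s_k)|<\eta$, applied from $E$, are admissible and reproduce these steps to accuracy $\epsilon$.

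Condition $\mu$ on $E$. We recursively construct a plan $\sigma'$ which takes such actions and whose states have densities. Suppose that this has been done up to $s_k^{\sigma'}$. Almost surely, this state is a regular point $\bar s$ with $\tilde\sigma_k(\bar s)\in\mathcal A(\bar s)$.

At any such point, (2) gives a matrix $\Lambda$ for which $\partial_sf+\partial_af\,\Lambda$ is invertible at $(\bar s,\tilde\sigma_k(\bar s))$. Indeed, let $\partial_af\,\Lambda$ map $\ker\partial_sf$ onto a complement of $\operatorname{im}\partial_sf$ and vanish on a complement of the kernel. On a small ball around $\bar s$, the affine law $\tilde\sigma_k(\bar s)+\Lambda(s-\bar s)$ is admissible, is within $\eta$ of $\tilde\sigma_k$, and has a closed loop which is a diffeomorphism onto its image.

Countably many of these balls cover all such points. Define $\sigma_k'(s)$ using the first ball containing $s$, and use $\kappa$ if there is none. Then $s_{k+1}^{\sigma'}$ has a density, which completes the recursion.

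The first part of the proof, applied to $\sigma'$ and the conditioned distribution, gives $\pi\in\Pi_\kappa$ with $d_N(\pi,\sigma)\le3\epsilon$ under $\mu$. ∎

### 3.2 Systems with One Input

With one input, Lemma 2 fails: interpolating between two actions generally sweeps out a set of positive volume. We use a different mechanism for the shift system

$$f(s,a)=(s^{(2)},\dots,s^{(n)},a),\qquad \mathcal Z=\mathbb R^n\times\mathbb R,\qquad\kappa=0. \tag{4}$$

It rests on a simple fact. The maximum of a sequence over a sliding window of length at least two cannot have a strict local maximum.

**Theorem 2.** *Consider system (4) with $n\ge2$, and suppose that $\mu$ has a density. Then (3) holds for every plan $\sigma$ and every $N$. If $|a_k^\sigma|\le b$ almost surely for $k<N$, the approximating policies can be chosen with $|\pi|\le b+1$.*

*Proof. Cells.* Fix $\epsilon\in(0,1)$. The diagonal $\{s^{(1)}=\dots=s^{(n)}\}$ is null. There is therefore a compact set $E$, disjoint from the diagonal and of mass greater than $1-\epsilon$, on which $a_0^\sigma,\dots,a_{N-1}^\sigma$ are continuous functions of $s_0$. If a bound $b$ is given, we also require it to hold on $E$.

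Choose $\delta\in(0,\epsilon)$ so that every closed cube of the grid $\delta\mathbb Z^n$ which meets $E$ misses the diagonal, and so that each planned action varies by less than $\epsilon$ on its intersection with $E$. For $\theta\in(0,1)$, let $I_i$ be the closed interval with center $(i+\frac12)\delta$ and radius $(1-\theta)\delta/2$.

Let $\mathcal Q$ be the finite family of boxes $Q=I_{i_1}\times\dots\times I_{i_n}$ which meet $E$. Let $E'$ be the part of $E$ covered by these boxes after each is shrunk about its center by a further factor $1-\theta$. Since the grid hyperplanes are null, we can choose $\theta$ so that $\mu(E')>1-\epsilon$.

For each $Q\in\mathcal Q$, fix a point of $Q\cap E$. For each $k<N$, choose a nondegenerate closed interval $T_{Q,k}$ whose center $v_{Q,k}$ is within $\delta$ of the action $a_k^\sigma$ planned from that point. We place these intervals in the gaps between the $I_i$, pairwise disjoint and not containing zero.

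For $0\le k<N$, let the *cell* $Q_k$ be the product of the $n$ consecutive intervals starting at position $k+1$ of the list

$$I_{i_1},\dots,I_{i_n},\ T_{Q,0},\dots,T_{Q,N-1}.$$

All cells are pairwise disjoint, since $Q_0=Q$ and, for $k\ge1$, the last factor of $Q_k$ identifies $(Q,k)$. No cell has all its factors equal. No cell contains a state with a zero coordinate.

*Policy.* On each interval $I_i$ or $T_{Q,k}$, let $r(y)$ be the distance from $y$ to the center, divided by the radius. Set $r=1$ elsewhere, and define

$$\bar r(s)=\max_i r(s^{(i)}).$$

Assign to the cells $C$ pairwise disjoint bands $[l_C,u_C]\subset(1-\theta,1)$, with $l_C<u_C$ and $l_{Q_k}$ increasing in $k$. Let $\psi_C$ equal one below $l_C$, equal zero above $u_C$, and be affine in between. Set

$$\pi(s)=v_{Q,k}\,\psi_{Q_k}(\bar r(s))\quad\text{for }s\in Q_k,$$

and $\pi=0$ outside the cells. This policy is continuous, because $\bar r=1$ on the boundary of each cell. Its support is compact and excludes the origin, so the origin is stable.

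*Convergence.* Call $s\in C$ a *core* state if $\bar r(s)\le l_C$, and a *transition* state if $l_C<\bar r(s)<u_C$. Call all other states *idle*.

At an idle state the action is zero. The successor has a zero coordinate and is again idle. The origin is thus reached within $n$ steps.

At a core state of $Q_k$ the action is $v_{Q,k}$, and $r(v_{Q,k})=0$, so $\bar r$ does not increase. If $k<N-1$, the successor is therefore a core state of $Q_{k+1}$. If $k=N-1$, it is idle, since $T_{Q,N-1}$ is the last factor of no cell.

It remains to exclude a trajectory consisting entirely of transition states. Two consecutive states cannot lie in the same cell, since by (4) all factors of that cell would coincide. Consecutive values of $\bar r$ thus lie in different bands, and differ by at least a fixed positive amount.

Since $n\ge2$, every coordinate of $s_k$ also occurs in $s_{k-1}$ or $s_{k+1}$. Hence

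$$\bar r(s_k)\le\max\{\bar r(s_{k-1}),\bar r(s_{k+1})\}.$$

Once $\bar r(s_k)$ increases, it must therefore keep increasing. The sequence is eventually monotone with steps bounded away from zero, which is impossible in $[0,1]$. This proves $\pi\in\Pi_{\rm s}$.

*Accuracy.* Every $s_0\in E'\cap Q$ is a core state of $Q_0$. Its first $N$ actions are the $v_{Q,k}$, which are within $2\epsilon$ of the planned ones. By (4), $d_N(\pi,\sigma)\le(3+2\sqrt n)\epsilon$. Finally, $|\pi|\le b+1$ when $b$ is given, and mollification preserves this bound. ∎

Stability and convergence in probability are preserved by global diffeomorphisms $(s,a)\mapsto(\Phi(s),\Psi(s,a))$ with $\Phi(0)=0$. Thus (3) holds for every globally feedback-linearizable single-input system with $n\ge2$, where $\kappa$ is the deadbeat policy corresponding to $\Psi=0$. This includes all controllable single-input linear systems with $n\ge2$.

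### 3.3 The Price of Stability

**Theorem 3.** *Suppose that the hypotheses of Theorem 1 or Theorem 2 hold and that $L$ is bounded and continuous. Then, for every $\gamma\in(0,1)$,*

$$\inf_{\Pi_\kappa}J=\inf_{\Pi_{\rm s}}J=J_\star.$$

*Proof.* Given $\sigma$ and $N$, choose $\pi_j\in\Pi_\kappa$ with $d_N(\pi_j,\sigma)\to0$. The first $N$ expected stage costs converge by bounded convergence. Hence

$$\limsup_jJ(\pi_j)\le J(\sigma)+\frac{2\gamma^N\sup|L|}{1-\gamma}.$$

Let $N\to\infty$ and take the infimum over $\sigma$. ∎

Consequently, the stability-constrained MDP has a solution only if some policy in $\Pi_{\rm s}$ is already optimal without the constraint.

### 3.4 The LQR Case

Consider the unconstrained system $s_+=As+Ba$, with $(A,B)$ controllable and $B$ of full column rank. Let $L$ be a positive definite quadratic form with input weight $R$. Suppose that $\mu$ has a density and compact support.

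The optimal value function is $s^\top Ps$ and the optimal policy is $\pi_\star(s)=-Ks$. Write

$$F=A-BK,\qquad G=R+\gamma B^\top PB,\qquad e_k=a_k+Ks_k,$$

and let $\rho$ be the spectral radius of $F$. Standard LQR theory gives $\gamma\rho^2<1$. Completing the square and telescoping yields, for $\pi\in\Pi_{\rm s}$,

$$s_{k+1}=Fs_k+Be_k,\qquad J(\pi)-J_\star=\mathbb E\sum_{k=0}^\infty\gamma^ke_k^\top Ge_k. \tag{5}$$

To measure the overshoot needed for good performance, define

$$\Delta(M)=\inf\{J(\pi)-J_\star:\ \pi\in\Pi_{\rm s},\ \sup_k|s_k^\pi|\le M\text{ almost surely}\}.$$

**Theorem 4.** *Suppose that $\rho>1$.*

*(i) If $n\ge2$, then, as $M\to\infty$,*

$$\Delta(M)=M^{-\beta+o(1)},\qquad\beta=\frac{\log(1/\gamma)}{\log\rho}-2>0.$$

*The price of stability is zero, and no policy in $\Pi_{\rm s}$ attains it.*

*(ii) If $n=1$, the price of stability is positive. For $F>1$ it equals*

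$$\frac{G}{B^2}\,\frac{(F-1)^2}{1-\gamma}\,\mathbb E s_0^2.$$

*Proof.* (i) Fix $\lambda\in(\rho,\gamma^{-1/2})$. The constants $c_i>0$ below do not depend on $N$ or $M$. Let $\kappa(s)=-K_0s$ with $A-BK_0$ nilpotent. Along the first $N$ optimal steps, $|a_k-\kappa(s_k)|<c_1\lambda^N$ almost surely.

There are policies $\pi_j\in\Pi_{\rm s}$ such that

$$d_N(\pi_j,\pi_\star)\to0,\qquad |\pi_j-\kappa|\le c_2\lambda^N.$$

For $m=1$, this is Theorem 2 after a linear change of variables. For $m\ge2$, apply Theorem 1 with $\mathcal A(s)=\{a:|a-\kappa(s)|<c_1\lambda^N\}$ to the policy which uses $\pi_\star$ where admissible and $\kappa$ elsewhere. Condition (2) follows from the rank of $B$ and controllability.

By nilpotence, all states and actions generated by $\pi_j$ are almost surely bounded by $c_3\lambda^N$. The first $N$ terms in (5) vanish as $j\to\infty$, so

$$\Delta(c_3\lambda^N)\le c_4(\gamma\lambda^2)^N.$$

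Take the largest $N$ with $c_3\lambda^N\le M$. Since $\lambda$ can be arbitrarily close to $\rho$, this proves the upper bound.

For the lower bound, take a unit vector $w$ with $w^*F=\zeta w^*$ and $|\zeta|=\rho$. Choose $r>0$ such that the event $|w^*s_0|\ge2r$ has positive probability. For $M>r$, let $N$ be the smallest integer with $\rho^N\ge M/r$. On this event, a trajectory bounded by $M$ satisfies

$$r\le|w^*s_0-\zeta^{-N}w^*s_N|=\Big|\sum_{k<N}\zeta^{-k-1}w^*Be_k\Big|.$$

Using Cauchy–Schwarz and $\gamma\rho^2=\rho^{-\beta}$, we obtain

$$r^2\le c_5\Big(\sum_{k<N}\rho^{\beta k}\Big)\sum_{k<N}\gamma^ke_k^\top Ge_k\le c_6M^\beta\sum_{k<N}\gamma^ke_k^\top Ge_k.$$

Thus $\Delta(M)\ge c_7M^{-\beta}$. Every policy in $\Pi_{\rm s}$ has uniformly bounded trajectories from the support of $\mu$, so none attains $J_\star$.

(ii) Let $\pi\in\Pi_{\rm s}$, and let $g$ be $f_\pi$ or $f_\pi^2$. The function $g(s)-s$ has no zero on $(0,\infty)$, and it cannot be positive throughout that interval, since trajectories converge to zero. By continuity it is negative there. The same reasoning applies to $s<0$ with signs reversed. This classical observation (cf. [4]) gives

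$$f_\pi(s)/s<1,\qquad f_\pi^2(s)/s<1\qquad(s\ne0).$$

It follows that $|B(Fe_0+e_1)|=|s_2-F^2s_0|\ge(F^2-1)|s_0|$. By (5) and Cauchy–Schwarz,

$$J(\pi)-J_\star\ge\frac{G}{B^2}\,\frac{(F^2-1)^2}{F^2+1/\gamma}\,\mathbb Es_0^2>0.$$

For $F>1$, put $\omega=(F-1)^2/(1-\gamma)$. Then

$$(t-F)^2+\gamma\omega t^2\ge\omega\qquad(t\le1). \tag{6}$$

Indeed, the left side is convex, equals $\omega$ at $t=1$, and has negative derivative there because $\gamma F<1$. Taking $t=s_{k+1}/s_k$ gives $B^2e_k^2\ge\omega s_k^2-\gamma\omega s_{k+1}^2$, which also holds when $s_k=0$. Summing in (5) gives the stated value as a lower bound. Linear policies with closed-loop pole $t\uparrow1$ approach it. ∎

In dimension one, the lack of a minimizer is harmless: one can pass to the marginally stable limit, as is done in [13]. In higher dimensions this remedy fails. By (5), every minimizing sequence converges in each $d_N$ to the exponentially unstable policy $\pi_\star$.

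## 4 Stability Constraints Based on Convex MPC

We now show that a natural parametrization can create a loss which stability itself does not require. We remain in the setting of Section 3.4.

Let $\Pi_{\rm c}$ be the set of policies, not necessarily continuous, for which there is a convex function $W:\mathbb R^n\to[0,\infty]$, finite $\mu$-almost everywhere and vanishing exactly at the origin, such that $W\circ f_\pi\le W$.

This class contains all stabilizing linear gains. It also contains every almost surely feasible MPC scheme with the exact model, convex nonnegative costs, convex constraints, and the usual stabilizing conditions [13, Assumptions 4 and 5]. For such a scheme, the optimal cost without the initial penalty is convex by partial minimization, and is a Lyapunov function [10]. The horizon and the number of parameters are arbitrary.

**Theorem 5.** *Suppose that the density of $\mu$ is positive almost everywhere near the origin, and that either*

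*(a) all eigenvalues of $F$ have modulus greater than one, or*

*(b) $m=1$ and $F$ has an algebraically simple real eigenvalue $\lambda>1$.*

*Then $\inf_{\Pi_{\rm c}}J>J_\star$.*

*Proof.* In case (b), we use coordinates in which the system has the form (4). Suppose that $J(\pi_j)\to J_\star$, with $\pi_j\in\Pi_{\rm c}$ and associated functions $W_j$. The Bellman equation gives $J(\pi)-J_\star\ge\mathbb E\,e_0^\top Ge_0$ for every policy. Hence $f_{\pi_j}(s)\to Fs$ in Lebesgue measure on an open ball around the origin. By convexity, each $W_j$ is finite and continuous on this ball.

A diagonal argument gives a subsequence and scales $r_j\to0$ such that

$$g_j(s):=f_{\pi_j}(r_js)/r_j\to Fs\quad\text{for almost every }s\in\mathbb R^n.$$

The set

$$C_j=\{s:\ W_j(r_js)\le\max_{|y|\le1}W_j(r_jy)\}$$

is convex, invariant under $g_j$, and contains the unit ball. Since $W_j(ts)\ge tW_j(s)$ for $t\ge1$, it is bounded and has a boundary point of norm one. Its gauge $p_j(s)=\inf\{t>0:s\in tC_j\}$ is therefore $1$-Lipschitz and has maximum one on the unit sphere. Along a subsequence, $p_j$ converges locally uniformly to a nonnegative sublinear function $p\not\equiv0$.

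If $p(s)<1$, then $s\in C_j$ for large $j$, so $p_j(g_j(s))\le1$. Hence $p(Fs)\le1$ for almost every such $s$. By continuity and homogeneity,

$$p(Fs)\le p(s)\qquad\text{for all }s. \tag{7}$$

On the unstable subspace of $F$, this gives $p(s)\le p(F^{-k}s)\to0$. In case (a) we obtain $p\equiv0$, a contradiction.

In case (b), define

$$\Gamma_j=\{q:q^\top s\le1\text{ for all }s\in C_j\},\qquad\Gamma=\{q:q^\top s\le p(s)\text{ for all }s\}.$$

These compact convex sets have support functions $p_j$ and $p$, so $\Gamma_j\to\Gamma$ in the Hausdorff metric.

Identify $q\in\mathbb R^n$ with the polynomial $q(z)=\sum_iq^{(i)}z^{i-1}$. Then $F^\top$ acts as multiplication by $z$ modulo the characteristic polynomial $\phi$ of $F$. Since $p$ vanishes on the eigenvectors $\pm(1,\lambda,\dots,\lambda^{n-1})$,

$$q(\lambda)=0\qquad\text{for all }q\in\Gamma. \tag{8}$$

By (7), $F^\top\Gamma\subseteq\Gamma$. The span of $\Gamma$ is thus a nonzero ideal of $\mathbb R[z]/(\phi)$, and contains a divisor of $\phi$ of degree less than $n$. By (8) and the simplicity of $\lambda$, this divisor has a simple root at $\lambda$. Consequently, some $q\in\Gamma$ has $q'(\lambda)\ne0$.

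Choose $q_j\in\Gamma_j$ converging to $q$. For large $j$, the polynomial $q_j$ has a real root $\lambda_j>1$, with $\lambda_j\to\lambda$. Write $q_j(z)=(\lambda_j-z)u_j(z)$. Then $u_j\to u$, where $u(\lambda)=-q'(\lambda)\ne0$.

Since $\deg u_j\le n-2$, every trajectory of $g_j$ starting in $C_j$ satisfies, by (4),

$$\lambda_ju_j^\top s_k-u_j^\top s_{k+1}=q_j^\top s_k\le1.$$

Multiply by $\lambda_j^{-k-1}$ and sum over $k$. The trajectory is bounded, so $u_j^\top s_0\le1/(\lambda_j-1)$. Thus $(\lambda_j-1)u_j\in\Gamma_j$, and in the limit $(\lambda-1)u\in\Gamma$. This contradicts (8). ∎

Under these hypotheses with $n\ge2$, Theorems 4 and 5 give a single continuous stabilizing policy which outperforms all such convex MPC schemes by a fixed margin. By Lemma 1 and the constructions above, it can be taken smooth.

## 5 Examples

We give three examples which can be checked by hand. In all of them $\gamma=1/6$, and $\mu$ is uniform on a centered ball, scaled to have identity covariance.

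### 5.1 A Scalar System with and without Delay

The scalar example of [13] is $x_+=2x+a$ with $L=x^2+a^2$. Here $P=2$, $F=3/2$ and $G=4/3$. The unconstrained value is $2$. By Theorem 4(ii), the infimum over all continuous stabilizing policies is $12/5$.

Now delay the input by one step:

$$x_+=2x+y,\qquad y_+=a,\qquad L=x^2+\tfrac12y^2+\tfrac\gamma2a^2.$$

The total cost is $\sum_k\gamma^k(x_k^2+y_k^2)-y_0^2/2$. The optimal action is therefore $a=-(2x+y)/2$, and $F$ has eigenvalues $3/2$ and $0$. By Theorem 4(i), the price of stability is now zero. By Theorem 5(b), convex MPC still incurs a loss.

### 5.2 Two Independent Copies

For two copies of the scalar system, $F=\frac32I$ and $J_\star=4$. Let a stabilizing linear policy have closed-loop matrix $\Phi$, with eigenvalues $t_1,t_2$. The squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues. Thus (5) and (6) give

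$$J-J_\star=\frac43\sum_k\gamma^k\|(\Phi-\tfrac32I)\Phi^k\|_{\rm F}^2\ge\frac43\sum_{i=1}^2\frac{(\frac32-|t_i|)^2}{1-\gamma|t_i|^2}\ge\frac45.$$

Linear gains therefore lose at least 20%, as in the scalar case.

Since the system is fully actuated, we may instead prescribe the continuous closed loop given in polar coordinates by

$$\varphi_+=\varphi+\delta(1-\cos\varphi),\qquad r_+=\min\Big\{\frac32,\frac{1-\cos\varphi}{\delta}\Big\}\,r,\qquad0<\delta<1.$$

This uses the familiar device of a semistable fixed point on the circle. The angle never passes $\varphi=0$, so it advances by at most one turn in total. Every step with radial factor above $1/2$ advances it by more than $\delta^2/2$. The number of such steps is uniformly bounded, and the origin is globally exponentially stable.

As $\delta\to0$, almost every trajectory converges at each time to the optimal one. Since $|s_k|\le(3/2)^k|s_0|$ and $\gamma(3/2)^2<1$, dominated convergence gives $J\to4$.

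### 5.3 A Saddle

Instability of $F$ alone does not suffice in Theorem 5. Replace the second copy by the integrator $y_+=y+a^{(2)}$, with the same cost. Then $F=\operatorname{diag}(3/2,\nu)$ for some $\nu\in(0,1)$.

Let $y_+=\nu y$, and let $x_+$ be $3x/2$ clipped to the interval $[-|y|/\delta,\,|y|/\delta]$. The quadratic function $W=y^2+\frac12(1-\nu^2)\delta^2x^2$ satisfies $W_+\le\frac12(1+\nu^2)W$, so this policy belongs to $\Pi_{\rm c}$. The same dominated convergence argument gives $J\to J_\star$ as $\delta\to0$.

## 6 Conclusions

We have shown that continuous, stationary, globally stabilizing policies can imitate arbitrary plans, for nonlinear systems with several inputs satisfying Assumptions 1 and 2, and for feedback-linearizable single-input systems of dimension at least two. For bounded costs and for the LQR, any loss observed in these stability-constrained MDPs comes from additional restrictions, such as bounded overshoot or a convex Lyapunov function. Scalar systems are an exception, since continuity and stability alone can impose a loss.

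Our results concern deterministic dynamics and performance averaged over the initial state. They give no uniform bound on Lipschitz constants or robustness margins. Two questions remain open: whether imitation is possible for general single-input nonlinear systems, and how the price of robust stability depends on the noise level.
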